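# Loss aversion and the sharp ranking of policies from marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firpo, Galvao, Kobus, Parker and Rosa-Dias characterize loss aversion-sensitive dominance when the distributions of gains and losses are identified. They leave open whether a necessary and sufficient condition exists when only the marginal outcome distributions are identified. We give such conditions, for arbitrary marginals, both for dominance under some joint distribution and for dominance under all of them. We also obtain the sharp identified interval for the size of a violation. Explicit inequalities of order $r$ determine its lower endpoint to within $2/r$, and this rate is optimal. No formula of polynomial size and bounded depth decides whether that endpoint is zero. The results yield a test that is valid in finite samples, consistent against every alternative that any test can detect, and minimax rate optimal.

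> *The credibility of inference decreases with the strength of the assumptions maintained.*
>
> Charles Manski, *Partial Identification of Probability Distributions*

## 1 Introduction

An experiment with a control arm and two policy arms reveals three outcome distributions, but not who gains and who loses. This matters to a planner who weighs losses more heavily than gains. Firpo, Galvao, Kobus, Parker and Rosa-Dias (2025), henceforth FGKPR, formalize the ranking shared by all such planners as loss aversion-sensitive dominance (LASD). Their Theorem 3.1 characterizes LASD when the distributions of gains and losses are known. Related conditions appear in Baucells and Heukamp (2006), and Kobus, Kurek and Parker (2025) add inequality aversion.

When only the marginals are known, Theorem 3.6 of FGKPR gives one sufficient condition and a different necessary condition. Both use the pointwise bounds of Makarov (1982) and Rüschendorf (1982), which are not jointly sharp (Firpo and Ridder, 2019). FGKPR pose an exact characterization as an open question. This paper makes three contributions.

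The first is to answer that question. Dominance may be *possible*, meaning that it holds for some joint distribution with the given marginals, or *guaranteed*, meaning that it holds for all of them. Theorem 3.3 characterizes both, allows atoms and unbounded supports, and contains the point-identified characterization as a special case.

The proof starts from Kantorovich duality, which Ober-Reynolds (2023), Ji, Lei and Spector (2023) and Fan, Pass and Shi (2025) apply to partially identified moments. Lu, Zhang and Ding (2020) derive the two-threshold bound that we need, for ordinal outcomes. Closest in form is the work of Chaudhary and Khandelwal (2026), who use staircase inequalities to characterize the laws of a sum of two uniform variables. Our problem compares two unidentified laws, so the staircases must themselves be loss averse.

The second contribution is to show that the characterization cannot be made much simpler. We find the largest violation that the necessary condition of FGKPR can miss. We show that any criterion reading the marginals at $m$ points misses violations of order $1/m$. We also prove that exact formulas of bounded depth have exponential size, and that deciding whether dominance is possible is P-complete. The last two results embed linear programs in marginal distributions, in the spirit of De Loera and Onn (2006). They concern all couplings, unlike the NP-completeness result of Haus (2015) for rearrangements.

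The third contribution is inference. The partially identified test of FGKPR checks their necessary condition, so it is not consistent against alternatives that satisfy it. Our tests are consistent whenever the marginals rule out dominance.

Section 2 gives definitions, Section 3 the criteria and Section 4 the tests. Section 5 works through two examples and Section 6 concludes. Proofs are in the appendix.

## 2 Loss aversion-sensitive dominance

Let $Z_0,Z_A,Z_B$ be real outcomes under the status quo and two policies. Their distribution functions $G=(G_0,G_A,G_B)$ are arbitrary. For $k\in\{A,B\}$, the change $X_k=Z_k-Z_0$ has distribution function $F_k$.

**Definition 2.1 (Value functions).** $\mathcal V$ is the set of continuous $v:\mathbb R\to\mathbb R$ such that $v(0)=0$, $v\ge-1$, and
$$p(x)=v(x),\qquad q(x)=-v(-x)-v(x)$$
are nondecreasing on $[0,\infty)$.

For differentiable $v$, the last requirement is the condition $v'(-x)\ge v'(x)\ge0$ of FGKPR. The bound $v\ge-1$, which says $p+q\le1$, fixes the unit of welfare.

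**Definition 2.2 (Shortfall).** The shortfall of $A$ relative to $B$ is
$$\delta(F_A,F_B)=\sup_{v\in\mathcal V}\mathrm E[v(X_B)-v(X_A)]\in[0,2].$$
We write $F_A\succeq_{LASD}F_B$ when $\delta=0$.

For bounded supports this is the relation of FGKPR. Each of their value functions lies in $\mathcal V$ once it is rescaled and held constant outside a large symmetric interval. Conversely, the proof of Proposition 3.1 shows that smooth members of $\mathcal V$ give the same supremum.

**Definition 2.3 (Possible and guaranteed dominance).** Let $\Pi(G)$ be the set of laws of $(Z_0,Z_A,Z_B)$ with marginals $G$, and put
$$\underline\Delta(G)=\inf_{\Pi(G)}\delta(F_A,F_B),\qquad \overline\Delta(G)=\sup_{\Pi(G)}\delta(F_A,F_B).$$
LASD is *possible* if $\delta=0$ for some law in $\Pi(G)$, and *guaranteed* if $\delta=0$ for all of them.

## 3 Sharp criteria for loss aversion-sensitive dominance

### 3.1 Point-identified distributions

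We begin with a quantitative form of Theorem 3.1 of FGKPR. Let $D=F_A-F_B$, let $D_-$ denote its left limit, and write $a^+=\max\{a,0\}$. Let $C$ be the set of $x>0$ such that $F_A$ and $F_B$ are continuous at both $x$ and $-x$.

**Proposition 3.1.** *For all $F_A$ and $F_B$,*
$$\delta(F_A,F_B)=\sup_{x\in C}\{D(-x)+D(x)^+\}=\sup_{x>0}\{D_-(-x)+D(x)^+\}.$$

FGKPR require $D(-x)+D(x)^+\le0$ at every $x\ge0$, which needs this small correction at atoms. If $X_A$ is uniform on $\{-1,1\}$ and $X_B$ on $\{-2,2\}$, then $\delta=0$ but $D(-1)+D(1)^+=1/2$. Atoms matter here because even continuous marginals can produce them.

### 3.2 Partially-identified distributions

Let $t=(t_1\le\dots\le t_m)$ be a list of thresholds, with repetition allowed. For distribution functions $H_1,H_2$ define
$$L(t;H_1,H_2)=\sup\sum_{i=1}^m\{H_2(z_i)-H_1(u_i)\},\tag{1}$$
where the supremum is over nondecreasing sequences $(z_i)$ and $(u_i)$ such that
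$$z_i-u_j\le t_{m+i-j}\qquad\text{for all }i\le j.\tag{2}$$
Let $-t$ be the sorted list of the negated entries, and set
$$L_k(t)=L(t;G_0,G_k),\qquad U_k(t)=m-L(-t;G_k,G_0).$$
Both are zero for the empty list. The next lemma is an integer form of Kantorovich duality.

**Lemma 3.2.** *For every list $t$ and $k\in\{A,B\}$,*
$$L_k(t)=\min_{\Pi(G)}\sum_i P\{X_k<t_i\},\qquad U_k(t)=\max_{\Pi(G)}\sum_i P\{X_k\le t_i\}.$$

For $m=1$ these are the Makarov bounds; Zhang and Richardson (2024) discuss the strict inequality. For $t=(-x,x)$, lowering $u_1$ to $z_1-x$ and raising $z_2$ to $u_2+x$ gives
$$\begin{aligned}
L_k(-x,x)&=\sup_{u'\ge u+2x}\{G_k(u+x)-G_0(u)+G_k(u'+x)-G_0(u')\},\\
U_k(-x,x)&=2-\sup_{u'\ge u+2x}\{G_0(u+x)-G_k(u)+G_0(u'+x)-G_k(u')\}.
\end{aligned}$$
These are the counterparts on the real line of the bounds of Lu, Zhang and Ding (2020).

A *block* is a list $(-x)$ or $(-x,x)$ with $x>0$. Let $\mathcal T_r$ be the set of lists obtained by merging at most $r$ blocks, including the empty list. The violation of order $r$ is
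$$\Delta_r(G)=\frac1r\sup_{t\in\mathcal T_r}\{L_A(t)-U_B(t)\}.$$
In the main theorem, $t\pm\epsilon$ denotes a shift of every entry of $t$.

**Theorem 3.3.** *Let $G_0,G_A,G_B$ be any distribution functions.*

1. *The infimum defining $\underline\Delta$ is attained, and for every $r\ge1$,*
$$\Delta_r(G)\le\underline\Delta(G)\le\Delta_r(G)+\frac2r.\tag{3}$$
*In particular, LASD is possible if and only if*
$$L_A(t)\le U_B(t)\qquad\text{for all }t\in\textstyle\bigcup_r\mathcal T_r.\tag{4}$$

2. *The largest shortfall is*
$$\overline\Delta(G)=\sup_{t\in\mathcal T_1,\ \epsilon>0}\{U_A(t-\epsilon)-L_B(t+\epsilon)\},\tag{5}$$
*and LASD is guaranteed if and only if this is zero. If $G_0$ is continuous, one may take $\epsilon=0$, and the condition becomes*
$$U_A(-x)\le L_B(-x)\quad\text{and}\quad U_A(-x,x)\le L_B(-x,x)\qquad\text{for all }x>0.$$

3. *Every number in $[\underline\Delta,\overline\Delta)$ is the shortfall under some law in $\Pi(G)$.*

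A list represents a value function with one step at each entry. Loss aversion requires every step at a gain to be matched by a step at the corresponding loss. A list that violates (4) therefore exhibits a loss-averse planner who prefers $B$ under every joint distribution.

If $Z_0\equiv0$, both endpoints equal $\delta(G_A,G_B)$, and part 2 reduces to the point-identified criterion.

**Corollary 3.4.** *The map $\underline\Delta$ is a supremum of affine functions of $G$. For $\Delta\in\{\underline\Delta,\overline\Delta\}$,*
$$|\Delta(G)-\Delta(G')|\le2\|G_A-G_A'\|_\infty+2\|G_B-G_B'\|_\infty+4\|G_0-G_0'\|_\infty.\tag{6}$$

For finite supports, $\underline\Delta$ is the value of a linear program of polynomial size. Its unknowns are the probability tables of $(Z_0,Z_A)$ and $(Z_0,Z_B)$, with the given marginals, and a number $\gamma\ge0$. It minimizes $\gamma$ subject to
$$D(-x)\le\gamma,\qquad D(-x)+D(x)\le\gamma.$$
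By Proposition 3.1, one $x$ suffices from each open interval into which the possible values of $|X_A|$ and $|X_B|$ divide $(0,\infty)$.

### 3.3 The limits of simpler criteria

The necessary condition of FGKPR is
$$U_B(-x)-L_A(-x)\ge\{L_A(x)-U_B(x)\}^+\qquad\text{for all }x\ge0.\tag{7}$$
It can miss a shortfall of exactly half the largest conceivable size.

**Proposition 3.5.** *The maximum of $\underline\Delta(G)$ over all $G$ satisfying (7) is $1$. It is attained when $Z_0,Z_A,Z_B$ are uniform on $[-1,1]$, $[-2,0]$ and $[0,2]$, respectively.*

This parallels the factor of two between integer and fractional covers of four-partite hypergraphs (Aharoni, Holzman and Krivelevich, 1996).

The next result shows that the rate in (3) is optimal. It applies even to criteria that know $G_0$ and $G_B$ completely and choose their evaluation points with knowledge of $G$.

**Theorem 3.6.** *For every $m\ge1$ there is $G$ with $\underline\Delta(G)\ge1/(2m+3)$ and the following property. For any set $S$ of at most $m$ points, there is a distribution function $G_A'$ that agrees with $G_A$ on $S$ and makes LASD possible under $(G_0,G_A',G_B)$. In particular, for each $r$ some $G$ has $\Delta_r(G)=0$ and $\underline\Delta(G)\ge1/(4r+3)$.*

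One might still hope for a closed form that uses the whole distribution functions. To examine this, fix three finite supports. A *piecewise linear rule* of size $s\ge2$ computes $s$ numbers in sequence. Each is either an affine function of the probabilities and the earlier numbers, or the maximum or minimum of some earlier numbers. The verdict depends only on the signs of the $s$ numbers. The *depth* $d$ is the length of the longest chain of nested maxima and minima.

Means, integrated distribution functions, condition (7) and formula (5) all have polynomial size and bounded depth.

**Theorem 3.7.**

1. *For each $n\ge1$ there are three supports, with $O(n)$ points in total, on which every piecewise linear rule that decides whether LASD is possible has $s^{4d+2}\ge2^n$. On these supports, the condition $\Delta_r=0$ decides the question only if $(8r+1)^2\ge2^n$.*

2. *For finitely supported marginals with rational atoms and probabilities, deciding whether LASD is possible is P-complete under logarithmic-space reductions.*

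*Both statements hold even when $Z_B$ is constant and $\mathrm E[Z_A]=\mathrm E[Z_B]$.*

Part 1 rests on no complexity assumption. In this precise sense, guaranteed dominance has a closed form and possible dominance does not.

## 4 Inferring dominance from marginal samples

Consider the hypothesis $H_0:F_A\succeq_{LASD}F_B$. We observe three independent iid samples from $G_0,G_A,G_B$, of sizes $n_0,n_A,n_B$. Let $\mathbb G_n$ be the triple of empirical distribution functions.

The law of the data depends only on $G$. By Theorem 3.3, no test of level $\alpha$ can have power above $\alpha$ when $\underline\Delta(G)=0$. The tests below are consistent in all other cases.

### 4.1 A finite-sample test

Define
$$c_\alpha=\sqrt{2\log(6/\alpha)}\,\bigl(n_A^{-1/2}+n_B^{-1/2}+2n_0^{-1/2}\bigr).$$

**Theorem 4.1.**

1. *For every $G$, with probability at least $1-\alpha$, both $\underline\Delta(\mathbb G_n)$ and $\overline\Delta(\mathbb G_n)$ lie within $c_\alpha$ of their population values. The test that rejects when $\underline\Delta(\mathbb G_n)>c_\alpha$ has level $\alpha$. Its power is at least $1-\beta$ whenever $\underline\Delta(G)>c_\alpha+c_\beta$.*

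2. *For each $\epsilon\in(0,1/2]$ there is $G$ with $\underline\Delta(G)\ge\epsilon$ at which every test of level $\alpha$ has power at most $\alpha+\epsilon\sqrt{2\min_kn_k}$.*

The minimax separation rate is therefore $(\min_kn_k)^{-1/2}$.

### 4.2 Resampling procedures

The value $c_\alpha$ can be conservative, so we also give a data-dependent one. Let $n=\sum_kn_k$ and suppose $n_k/n\to\lambda_k>0$. Choose resample sizes $b_k$, with total $b$, such that $b\to\infty$, $b/n\to0$ and $b_k/b\to\lambda_k$.

1. Compute $V_n=\sqrt n\,\underline\Delta(\mathbb G_n)$.
2. Draw $b_k$ observations with replacement from each sample. Compute $V_n^*=\sqrt b\,\underline\Delta(\mathbb G^*)$ from their empirical distribution functions $\mathbb G^*$.
3. Let $\hat c_n$ be the $(1-\alpha)$ quantile of $V_n^*$ given the data. Reject if $V_n>\hat c_n+\eta$.

Here $\eta>0$ is an arbitrarily small fixed constant, as in Andrews and Shi (2013).

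**Theorem 4.2.**

1. *If $G$ is fixed and $\underline\Delta(G)=0$, then $V_n$ converges in distribution. The conditional law of $V_n^*$ converges weakly in probability to the same limit.*
2. *Size is controlled uniformly:*
$$\limsup_{n\to\infty}\ \sup_{G:\,\underline\Delta(G)=0}P\{V_n>\hat c_n+\eta\}\le\alpha.$$
3. *Power tends to one along every sequence of marginals with $\sqrt n\,\underline\Delta\to\infty$.*

The use of convexity to control size follows Hong and Li (2018) and Fang and Santos (2019).

## 5 Illustration

### 5.1 Normal marginals

Let $Z_k\sim N(\mu_k,\sigma_k^2)$ with $|\sigma_A-\sigma_B|\le2\sigma_0$. Then LASD is possible exactly when $\mu_A\ge\mu_B$.

For necessity, let $v_R(x)$ be $x/R$ truncated to $[-1,1]$. Dominance gives $\mathrm E[Rv_R(X_A)]\ge\mathrm E[Rv_R(X_B)]$, and we let $R\to\infty$. For sufficiency, the intervals $[\,|\sigma_k-\sigma_0|,\sigma_k+\sigma_0]$ for $k=A,B$ intersect. Some jointly normal law therefore gives $X_A$ and $X_B$ the same variance.

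The simulation design of FGKPR has unit variances and $\mu_0=\mu_A=0$. They report that their criterion is violated only when $\mu_B$ exceeds about $2.8$. The sharp boundary is $\mu_B=0$.

The violations in between are large. At $\mu_B=2$, use $v_4$ with the inequalities
$$(X_B-4)^+\le(Z_B-3)^++(-Z_0-1)^+,\qquad(-X_A-4)^+\le(-Z_A-2)^++(Z_0-2)^+.$$
For standard normal $N$, they give $4\underline\Delta\ge2-2\mathrm E(N-1)^+-2\mathrm E(N-2)^+>1.8$. Hence $\underline\Delta>0.45$.

### 5.2 Guaranteed dominance

Let $Z_0$ be uniform on $\{-1,1\}$, let $Z_A=0$, and let $Z_B$ be uniform on $\{-3,3\}$. Under every joint law, both changes are symmetric and $|X_A|=1<|X_B|$. A symmetric $X$ has $\mathrm E[v(X)]=-\mathrm E[q(|X|)]/2$, so LASD is guaranteed.

The sufficient condition of FGKPR is $L_B(-x)-U_A(-x)\ge\{U_A(x)-L_B(x)\}^+$. It fails at $x=3$, where it reads $0\ge1/2$.

## 6 Conclusion

Theorem 3.3 describes exactly what three marginal distributions reveal about loss aversion-sensitive dominance. Establishing dominance takes two thresholds at a time. Refuting it can take arbitrarily many, although the best refutation is computable by linear programming and estimable at the parametric rate. We have not determined the best constant in (3), which asymptotically lies between $1/4$ and $2$.

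## Appendix A: Proofs

Any coupling of $(G_0,G_A)$ can be *glued* to any coupling of $(G_0,G_B)$ to give a law in $\Pi(G)$: draw $Z_A$ and $Z_B$ independently given $Z_0$.

### A.1 Results in Sections 3.1 and 3.2

**Proof of Proposition 3.1.** For $v\in\mathcal V$, Fubini's theorem gives
$$\mathrm E[v(X_B)-v(X_A)]=\int D\,dv=\int_0^\infty\{D(-x)+D(x)\}\,dp(x)+\int_0^\infty D(-x)\,dq(x).$$
The measures $dp$ and $dq$ have no atoms, so they are carried by $C$. Their combined mass is at most one. The supremum over $C$ is nonnegative, as is seen by letting $x\to\infty$, so it bounds $\delta$ from above.

Conversely, fix $x\in C$. Take $q=0$ and let $p$ rise smoothly from $0$ to $1$ on a shrinking neighborhood of $x$. This gives $\delta\ge D(-x)+D(x)$. Exchanging $p$ and $q$ gives $\delta\ge D(-x)$.

The second equality holds because $C$ is dense and $x\mapsto D_-(-x)+D(x)^+$ is right-continuous. ∎

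**Proof of Lemma 3.2.** It suffices to treat $L_k$, since $\sum_iP\{X_k\le t_i\}=m-\sum_iP\{-X_k<-t_i\}$. Let $c(z,u)=\#\{l:z-u<t_l\}$. For $i\le j$,
$$c(z,u)\ge j-i+1\iff z-u<t_{m+i-j}.\tag{8}$$

*Validity.* Take sequences satisfying (2). We claim that for all $z$ and $u$,
$$\sum_i\mathbf 1\{z\le z_i\}-\sum_i\mathbf 1\{u\le u_i\}\le c(z,u).$$
If the left side is positive, it equals $j-i+1$, where $i$ is the first index with $z\le z_i$ and $j$ is the last with $u>u_j$. Then $z-u<z_i-u_j\le t_{m+i-j}$, and (8) proves the claim. Taking expectations gives $L_k(t)\le\mathrm E[c(Z_k,Z_0)]$.

*Sharpness.* The cost $c$ is nonnegative and lower semicontinuous. Kantorovich duality (Villani, 2003, Theorem 1.3) states that the minimum of $\mathrm E[c(Z_k,Z_0)]$ over couplings is then attained. It also states that the minimum equals the supremum of
$$J(\phi,\psi)=\int\phi\,dG_k-\int\psi\,dG_0$$
over bounded continuous $\phi,\psi$ with $\phi(z)-\psi(u)\le c(z,u)$. Fix such a pair. We show that $J(\phi,\psi)\le L_k(t)$.

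Since $c$ is integer valued, the pair $(\lfloor\phi+\theta\rfloor,\lfloor\psi+\theta\rfloor)$ satisfies the same constraint. Its value of $J$, averaged over $\theta\in[0,1]$, is $J(\phi,\psi)$. Dropping continuity, we may thus assume that $\phi$ and $\psi$ are integer valued. After subtracting a common constant, $\min\psi=0$.

Replace $\phi$ by $\min_u\{c(\cdot,u)+\psi(u)\}$, and then replace $\psi$ by $\max_z\{\phi(z)-c(z,\cdot)\}^+$. These steps preserve the constraint and do not lower $J$. Both functions are now nonincreasing with values in $\{0,\dots,m\}$.

For $1\le i,j\le m$, put $I_i=\{\phi\ge m+1-i\}$ and $K_j=\{\psi\le m-j\}$. The $I_i$ are increasing lower sets, the $K_j$ are decreasing upper sets, and
$$J(\phi,\psi)=\sum_iP\{Z_k\in I_i\}-\sum_jP\{Z_0\notin K_j\}.$$
Fix $\epsilon>0$. For the nonempty sets, choose $z_i\in I_i$ and $u_j'\in K_j$ with
$$G_k(z_i)\ge P\{Z_k\in I_i\}-\epsilon,\qquad P\{Z_0<u_j'\}\le P\{Z_0\notin K_j\}+\epsilon.$$
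Because the sets are nested, both sequences can be taken nondecreasing. By (8), $z_i-u_j'<t_{m+i-j}$ for $i\le j$. Subtract a small common positive number from the $u_j'$ to obtain $u_j$. Then (2) still holds, and $G_0(u_j)\le P\{Z_0<u_j'\}$.

Empty $I_i$ come first and empty $K_j$ come last. For these indices, take $z_i$ sufficiently negative and $u_j$ sufficiently large. The resulting sequences are feasible, and their value in (1) is at least $J(\phi,\psi)-2m\epsilon$. ∎

**Proof of Theorem 3.3.** *Part 1.* For $\pi\in\Pi(G)$ write $\Gamma(\pi,v)=\mathrm E_\pi[v(X_B)-v(X_A)]$. The set $\Pi(G)$ is convex and weakly compact, and $\Gamma$ is continuous in $\pi$. Thus $\delta=\sup_v\Gamma$ is lower semicontinuous and attains its minimum.

For the first inequality in (3), take $t\in\mathcal T_r$ and any $\pi$. Lemma 3.2 gives
$$L_A(t)-U_B(t)\le\sum_i\bigl(P\{X_A<t_i\}-P\{X_B\le t_i\}\bigr).$$
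A block $(-x)$ contributes at most $D_-(-x)$. A block $(-x,x)$ contributes at most $D_-(-x)+D(x)$. By Proposition 3.1 the sum is at most $r\delta$.

For the second inequality we use the minimax theorem of Sion (1958). It allows a minimum and a supremum over convex sets to be exchanged when the first set is compact and the function is affine and continuous in each argument. Hence
$$\underline\Delta(G)=\sup_{v\in\mathcal V}\min_{\pi\in\Pi(G)}\Gamma(\pi,v).\tag{9}$$

Fix $v\in\mathcal V$. We round $p$ and $q$ separately, which preserves loss aversion. For each integer $i\ge1$ with $i-\frac12<rp(\infty)$, choose $a_i>0$ with $rp(a_i)=i-\frac12$. Choose points $a_j'$ from $q$ in the same way. Let $t$ merge the blocks $(-a_i,a_i)$ and $(-a_j')$. The number of blocks $r'$ satisfies
$$r'<rp(\infty)+rq(\infty)+1\le r+1,$$
so $t\in\mathcal T_r$.

For $x\ge0$, monotonicity of $p$ gives
$$i-\tfrac12<rp(x)\ \Rightarrow\ a_i<x,\qquad a_i\le x\ \Rightarrow\ i-\tfrac12\le rp(x).$$
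So $\#\{i:a_i<x\}$ and $\#\{i:a_i\le x\}$ are both within $\frac12$ of $rp(x)$. The same holds for $q$ and the $a_j'$.

Let $N^<(x)=\#\{l:t_l<x\}$ and $N^\le(x)=\#\{l:t_l\le x\}$. Recall that $v(x)=p(x)$ and $v(-x)=-p(x)-q(x)$ for $x\ge0$. It follows that, for either choice of $N$,
$$|N(x)-r'-rv(x)|\le1\qquad\text{for all }x\in\mathbb R.$$
Glue a coupling attaining $L_A(t)$ to one attaining $U_B(t)$, and call the result $\pi$. Then
$$L_A(t)-U_B(t)=\mathrm E_\pi[N^<(X_B)-N^\le(X_A)]\ge r\,\Gamma(\pi,v)-2.$$
Together with (9), this proves (3). The criterion (4) follows from (3) and attainment.

*Part 2.* Take any $\pi$, any $x\in C$, and either block $t$ at $x$. Then
$$\sum_iD(t_i)=\lim_{\epsilon\downarrow0}\sum_i\bigl(P\{X_A\le t_i-\epsilon\}-P\{X_B<t_i+\epsilon\}\bigr).$$
By Lemma 3.2 and Proposition 3.1, $\delta$ is at most the right side of (5).

Conversely, fix a block $t$ at $x$ and $\epsilon>0$. Glue couplings attaining $U_A(t-\epsilon)$ and $L_B(t+\epsilon)$. For the resulting law choose $x'\in C$ with $|x'-x|<\epsilon$, and let $t'$ be the block of the same type at $x'$. Then
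$$\delta\ge\sum_iD(t_i')\ge U_A(t-\epsilon)-L_B(t+\epsilon).$$

A shift of $t$ can be absorbed in (1) by shifting the arguments of $G_0$. A continuous $G_0$ is uniformly continuous, so in that case the bounds are continuous in $\epsilon$. They are also monotone in $\epsilon$, so we may take $\epsilon=0$.

*Part 3.* The shortfall is Lipschitz along each line segment in $\Pi(G)$. Apply the intermediate value theorem on segments starting at a minimizer. ∎

**Proof of Corollary 3.4.** By (3), $\underline\Delta=\sup_r\Delta_r$. By (1), it is therefore the supremum of a fixed family of functions of the form
$$\frac1r\sum_{i=1}^m\{G_A(z_i)-G_0(u_i)+G_0(z_i')-G_B(u_i')-1\},\qquad m\le2r.\tag{10}$$
Each satisfies (6), and hence so does their supremum. For $\overline\Delta$, apply (1) with $m\le2$ to both terms in (5). ∎

### A.2 Results in Section 3.3

**Proof of Proposition 3.5.** Let $Q_k$ be the quantile functions and let $\xi$ be uniform on $(0,1)$. Set $Z_0=Q_0(1-\xi)$, $Z_A=Q_A(\xi)$ and $Z_B=Q_B(\xi)$, so that $X_A$ is nondecreasing in $\xi$.

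If $0<s<P\{X_A<x\}$, then $z=Q_A(s)$ satisfies $z-x<Q_0(1-s)$. Hence $L_A(x)\ge G_A(z)-G_0(z-x)\ge2s-1$. This shows that $2P\{X_A<x\}\le1+L_A(x)$. The same argument applied to $-X_B$ gives $2F_B(x)\ge U_B(x)$.

At continuity points we therefore have $2D\le1+L_A-U_B$. Under (7), Proposition 3.1 gives $\delta\le1$.

In the stated example $L_A=U_B=G_0$, so (7) holds. Let $v(x)$ be $x$ truncated to $[-1,1]$. Then $v(X_B)\ge\min\{Z_B,1\}-Z_0^+$, and the right side has mean $\frac34-\frac14=\frac12$. By symmetry $\mathrm E[v(X_A)]\le-\frac12$. Thus $\delta\ge1$ under every joint law. ∎

**Proof of Theorem 3.6.** Put $\mu=1/(2m+2)$. Let $G_0$ and $G_A$ be uniform on $[0,1]$, and let $G_B$ be uniform on $[\mu,1+\mu]$. The value function $x/(1+\mu)$, truncated to $[-1,1]$, is linear over all possible changes. So $\underline\Delta(G)\ge\mu/(1+\mu)=1/(2m+3)$.

Given $S$, let $\xi$ be uniform on $(0,1)$ and put $Z_B=\xi+\mu$. Let $Z_A'$ be the least element of $S\cup\{1\}$ that is at least $\xi$. Its distribution function agrees with $G_A$ on $S$. For $y\ge0$ we have $P\{Z_A'-\xi\le y\}\le(m+1)y$. Hence $Z_A'-Z_B$ stochastically dominates the uniform law on $[-\mu,\mu]$.

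Divide $[0,1]$ into intervals of length $\mu$. Let $Z_0'$ be the reflection of $Z_0\sim G_0$ about the midpoint of its interval. Then $Z_0'\sim G_0$, and $Z_0-Z_0'$ is uniform on $[-\mu,\mu]$. The two pairs can therefore be coupled so that $Z_A'-Z_B\ge Z_0-Z_0'$, that is,
$$Z_A'-Z_0\ge Z_B-Z_0'.$$
Gluing the laws of $(Z_0,Z_A')$ and $(Z_0',Z_B)$ gives first-order dominance of the changes, and hence LASD.

Finally, each function (10) of order $r$ reads $G_A$ at no more than $2r$ points. When the example is built for $2r$ points, each such function takes the same value at $G$ as at some marginals under which LASD is possible. That value is at most zero, so $\Delta_r(G)=0$. ∎

Theorem 3.7 rests on the following embedding.

**Lemma A.1.** *Let $M$ be a zero–one matrix with no zero row or column, and let $N$ be three times its number of ones. There are a uniform law $G_0$ on $N$ integers and distinct nonzero integers $e_i,f_i,g_i$ for each row $i$, with $e_i,f_i>0$ and $e_i+f_i+g_i=0$, such that the following holds.*

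*For $0\le y\le M\mathbf 1$, let $G_A^y$ put mass $y_i/N$ on each of $e_i,f_i,g_i$ and the remaining mass on $0$. Let $Z_B\equiv0$. Then LASD is possible if and only if $Mw=y$ for some vector $w$ with entries in $[0,1]$.*

**Proof.** Take successive powers of $4$, first two numbers $e_i,f_i$ for each row $i$ and then one number $o_c$ for each column $c$. No nontrivial combination of these with coefficients in $\{-2,\dots,2\}$ vanishes. We may therefore compare the numbers below coordinate by coordinate. Put $g_i=-e_i-f_i$, and let $E$ be the set of all $e_i,f_i,g_i$.

Suppose column $c$ has ones in rows $i_1,\dots,i_h$. Starting from $o_c$, follow the closed walk with steps
$$e_{i_1},\dots,e_{i_h},\quad f_{i_1},\dots,f_{i_h},\quad g_{i_1},\dots,g_{i_h}.$$
Every point visited has coordinates in $\{0,1\}$.

We claim that if $u,u'$ are visited and $u-u'\in E\cup\{0\}$, then $u$ occupies either the same position as $u'$ or the next position on the same walk.

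The $o_c$ coordinates force both points onto one walk. Thus $u-u'$ is a sum of $\ell$ cyclically consecutive steps, with $0\le\ell<3h$. The rows take turns, so the numbers of steps they contribute differ by at most one. Two steps from row $i$ sum to $-e_i$, $-f_i$ or $-g_i$, and none of these is the row $i$ part of an element of $E\cup\{0\}$. So no row contributes two steps. None contributes three, since then all would and $\ell=3h$. Each element of $E$ involves only one row, so $\ell\le1$.

This proves the claim and shows that the $N$ visited points are distinct. Let $G_0$ be uniform on them.

Every visited point exceeds every element of $E\cup\{0\}$, so all changes are losses. By Proposition 3.1, LASD then means $F_A\le F_B$. The means are equal, so LASD is equivalent to $F_A=F_B$. This says that $Z_0'=Z_0-Z_A$ has law $G_0$. Hence LASD is possible exactly when $G_A^y$ is the law of $Z_0-Z_0'$ for some coupling of $G_0$ with itself.

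By the claim, in such a coupling $Z_0$ equals $Z_0'$ or its successor. Equality of the two marginals forces all steps of walk $c$ to carry the same probability $w_c/N$, with $w_c\in[0,1]$. Conversely, every such $w$ defines a coupling. Under it, each of $e_i,f_i,g_i$ has probability $(Mw)_i/N$. ∎

**Proof of Theorem 3.7.** *Part 1.* We need a small linear system whose projection on a plane has many edges, as in Gärtner et al. (2013). We obtain one from the sawtooth recursion of Yarotsky (2017). For $\theta\in[0,1]^2$, consider variables $a_j,b_j\in[0,1]$, $0\le j\le n$, with $b_0=0$, $(a_n,b_n)=\theta$ and
$$a_{j-1}\le2a_j,\qquad a_{j-1}\le2-2a_j,\qquad4b_j\le a_{j-1}+b_{j-1}\qquad(1\le j\le n).\tag{11}$$

Let $h_j$ be the piecewise linear interpolant of $a(1-a)$ at the multiples of $2^{-j}$, so that $h_0=0$. The function $\tau+h_{j-1}(\tau)$ interpolates $\tau(2-\tau)$ and is therefore increasing on $[0,1]$. Comparing values at the nodes gives
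$$4h_j(a)=\tau+h_{j-1}(\tau)\qquad\text{for }\tau=2\min\{a,1-a\}.$$
By induction, the system is feasible exactly when $\theta_2\le h_n(\theta_1)$. The graph of $h_n$ has $2^n$ segments with distinct slopes. Apart from its two endpoints, it lies in the open unit square.

Give each variable $x$ a complement $\bar x$ through the equation $x+\bar x=1$. Then (11) becomes
$$a_{j-1}+2\bar a_j\le2,\qquad a_{j-1}+2a_j\le2,\qquad4b_j+\bar a_{j-1}+\bar b_{j-1}\le2.$$
Replace each multiple of a variable by a sum of copies, each defined by requiring it and the complementary variable to sum to one. Add two slack variables in $[0,1]$ to each inequality.

The result is a system $Mw=y$ as in Lemma A.1, with $O(n)$ ones. Two entries of $y$ are $\theta_1$ and $\theta_2$, and the rest are constant. We thus have marginals that are affine in $\theta$, for which LASD is possible exactly when $\theta_2\le h_n(\theta_1)$.

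Now restrict a piecewise linear rule to this family. We count linear pieces, in the manner of Mulmuley (1999). The numbers of depth zero are affine on the open square.

Suppose we have at most $s^{4j}$ open convex cells, on each of which all numbers of depth at most $j$ are affine. Cut each cell along the lines where two distinct such affine functions agree. This uses fewer than $s^2$ lines and creates at most $s^4$ pieces per cell. On each piece, all numbers of depth at most $j+1$ are affine.

After $d$ rounds, also cut each cell along the zero lines of the $s$ numbers. The total number of lines used is at most
$$\sum_{j<d}s^{4j+2}+s^{4d+1}\le s^{4d+2}.$$
The verdict is locally constant off these lines, so they must cover the graph of $h_n$. Hence $s^{4d+2}\ge2^n$.

For the statement about $\Delta_r$, note that the coefficient of $\theta_1$ or $\theta_2$ in $NG_A^y(z)$ is an integer in $[-2,2]$. Requiring a function (10) to be nonpositive therefore gives an inequality $\kappa\cdot\theta\le\text{constant}$, with $\kappa\in\{-4r,\dots,4r\}^2$. So $\{\Delta_r=0\}$ is the square cut by at most $(8r+1)^2$ half-planes. It can equal the region under $h_n$ only if $(8r+1)^2\ge2^n$.

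*Part 2.* The linear program in Section 3.2 puts the problem in P. Evaluating a circuit of NAND gates is P-complete under logarithmic-space reductions (Greenlaw, Hoover and Ruzzo, 1995), and we reduce from that problem.

Give each input and each gate output a variable in $[0,1]$. For a gate with inputs $a,b$ and output $c$, add four variables in $[0,1]$ and the equations
$$w_{00}+w_{01}+w_{10}+w_{11}=1,\quad w_{00}+w_{01}+a=1,\quad w_{00}+w_{10}+b=1,\quad w_{11}+c=1.$$
When $a,b\in\{0,1\}$, the unique solution has $w_{ab}=1$ and $c=1-ab$. Add equations that fix the circuit's inputs and set its output to $1$.

This zero–one system is feasible exactly when the circuit outputs $1$. Apply Lemma A.1. The binary digits of every support point can be computed from $M$ in logarithmic space. ∎

### A.3 Results in Section 4

**Proof of Theorem 4.1.** For any distribution, Massart (1990) gives
$$P\{\|\mathbb G_{kn}-G_k\|_\infty>y\}\le2e^{-2n_ky^2}.$$
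Set the right side to $\alpha/3$ for each sample and apply (6). This gives the simultaneous bound and the level. The same bound with $\beta$ in place of $\alpha$ gives the power.

For part 2, first suppose that the smallest sample is from $A$ or $B$. Take the null distribution with $Z_0=0$ and with $Z_A,Z_B$ uniform on $\{-1,0\}$. Raise $P\{Z_A=-1\}$ or lower $P\{Z_B=-1\}$ by $\epsilon$, according to which sample is smallest. Then $D(-1/2)=\epsilon$.

If the smallest sample is the control, let $Z_0$ be uniform on $\{0,1\}$, and put $Z_A=2Z_0-1$ and $Z_B=0$. Then $F_A=F_B$. Keeping $G_A$ and $G_B$ fixed, raise $P\{Z_0=1\}$ by $\epsilon$. Every joint law now has $P\{X_A=-2\}\ge\epsilon$, while $X_B\ge-1$.

In each case the new marginals have $\underline\Delta\ge\epsilon$. The Kullback–Leibler divergence of the new data law from the null law is at most $4\epsilon^2\min_kn_k$. By Pinsker's inequality, the two rejection probabilities differ by at most $\epsilon\sqrt{2\min_kn_k}$. ∎

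**Proof of Theorem 4.2.** Use (10) to extend $\underline\Delta$ to all triples of bounded functions. The extension is convex and $8$-Lipschitz in the supremum norm. For $s>0$ put
$$\Phi_s(h)=\sqrt s\,\{\underline\Delta(G+h/\sqrt s)-\underline\Delta(G)\}.$$
This map is $8$-Lipschitz and vanishes at zero. By convexity it is nonincreasing in $s$, so it has a finite limit $\Phi_\infty(h)$.

Generate the samples and resamples by quantile transforms of independent uniform variables. Then
$$\mathbb G_{kn}=G_k+n_k^{-1/2}\,\mathbb U_{kn}\circ G_k,\qquad\mathbb G_k^*=\mathbb G_{kn}+b_k^{-1/2}\,\mathbb U_{kn}^*\circ\mathbb G_{kn},$$
where $\mathbb U_{kn}$ and $\mathbb U_{kn}^*$ are independent uniform empirical processes. By Donsker's theorem and the Skorokhod representation, we may assume that they converge uniformly, almost surely, to independent Brownian bridges $B_k$ and $B_k^*$. The starred objects can be taken independent of the data.

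Put $\mathcal G=(\lambda_k^{-1/2}B_k\circ G_k)_k$ and define $\mathcal G^*$ likewise. Uniform continuity of the bridges and $b/n\to0$ give
$$|V_n-\sqrt n\,\underline\Delta(G)-\Phi_n(\mathcal G)|\le R_n,\qquad|V_n^*-\sqrt b\,\underline\Delta(G)-\Phi_b(\mathcal G^*)|\le R_n,\tag{12}$$
where $R_n=o_P(1)$ does not depend on $G$. Part 1 follows, with limit $\Phi_\infty(\mathcal G)$.

For part 2, suppose $\underline\Delta(G)=0$ and fix $\epsilon\in(0,1-\alpha)$. Let $c$ be the $(1-\alpha-\epsilon)$ quantile of $\Phi_b(\mathcal G)$. By Markov's inequality, the conditional probability of $R_n>\eta/2$ given the data is below $\epsilon$ with probability tending to one, uniformly in $G$. On that event, (12) gives $\hat c_n\ge c-\eta/2$. Since $\Phi_n\le\Phi_b$ for large $n$,
$$P\{V_n>\hat c_n+\eta\}\le P\{\Phi_b(\mathcal G)>c\}+o(1)\le\alpha+\epsilon+o(1)$$
uniformly over such $G$. Let $\epsilon\downarrow0$.

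For part 3, (12) and the bound $|\Phi_s(h)|\le8\|h\|_\infty$ give
$$V_n-\hat c_n\ge(\sqrt n-\sqrt b)\,\underline\Delta(G)-O_P(1),$$
which diverges along the stated sequences. ∎
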